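\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}

\title{Faster Stochastic Algorithms for SVD and PCA:\\ Block Shift-and-Invert and the Convex Rate}
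\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a linearly convergent stochastic algorithm for the top $k$ singular
subspace of a matrix. It needs no warm start, and its runtime improves on
those of block VR-PCA \cite{shamir16} and of the later LazySVD \cite{lazy}.
The factor $k$ in the latter bound becomes $k^{\omega-2}$, where $\omega$ is
the matrix multiplication exponent. Independently of this, the cost of
sampling is governed by a sum of inverse eigenvalue distances, rather than by
the smallest distance alone. As a result, we attain the accelerated rate of
convex finite-sum optimization, as asked in \cite{shamir16}, unless the data
points far outnumber the dimensions and the spectrum piles up just below the
$k$-th eigenvalue.
\end{abstract}

\section{Introduction}

Let $X=(\bx_1,\ldots,\bx_n)$ be a $d\times n$ matrix with
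$\norm{\bx_i}^2\le r$, and let $s_1\ge\ldots\ge s_d$ be the eigenvalues of
$A=\frac1nXX^\top$. Principal component analysis asks for the span of $V_k$,
the matrix of the $k$ leading eigenvectors of $A$. Given an eigengap
$\lambda=s_k-s_{k+1}>0$, we seek a $d\times k$ matrix $W$ with orthonormal
columns such that
\[
\err(W):=k-\norm{V_k^\top W}_F^2\le\epsilon,
\]
in time logarithmic in $1/\epsilon$.

Krylov methods need about $\sqrt{s_k/\lambda}$ passes over the data for this
task \cite{musco}. Variance-reduced stochastic methods can make do with far
fewer. The main theorem of Shamir \cite{shamir16} shows that block VR-PCA,
started from a point with $\err\le\frac12$, runs in time
\begin{equation}\label{eq:shamir}
\Ocal\left(dk\left(n+\frac{r^2k^3}{\lambda^2}\right)\log\frac1\epsilon\right).
\end{equation}
For $k=1$, Garber et al.\ \cite{garber} removed the warm start and obtained an
accelerated rate, by combining shift-and-invert preconditioning with a
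stochastic linear solver. Gonen and Shalev-Shwartz \cite{gonen} extended this
to $k>1$ at the price of a factor polynomial in the block size. To our
knowledge, the best bound in this setting is that of LazySVD, due to Allen-Zhu
and Li \cite[Corollary 4.3]{lazy}, which extracts the vectors one at a time:
\begin{equation}\label{eq:lazy}
\Ot\left(k\left(nd+\frac{d\,n^{3/4}(rs_k)^{1/4}}{\sqrt\lambda}\right)\right),
\end{equation}
with further factors polylogarithmic in $1/\epsilon$.

These results leave two issues unresolved. First, LazySVD has $k$ sequential
stages, so it cannot exploit the fact that a matrix can be multiplied by $k$
vectors at once faster than by each in turn. Second, \cite[Section 5]{shamir16}
asks whether one can match the runtime of convex finite-sum optimization, which
here would read
\begin{equation}\label{eq:convex}
d\left(n+\sqrt{nr/\lambda}\right)\log(1/\epsilon).
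\end{equation}
\eqref{eq:lazy} has $n^{3/4}$ in place of $\sqrt n$. The variance bound behind
it treats all trailing eigenvalues as if they were at distance $\lambda$ from
$s_k$.

Our results are stated in terms of
\[
\kappa=\frac1\lambda\sum_{j}\min\{s_j,s_k\}\le\frac r\lambda
\qquad\text{and}\qquad
D=k+\sum_{j>k}\frac{s_j}{s_k-s_j}.
\]
The contributions are as follows:
\begin{itemize}
\item In Section~\ref{sec:alg}, we give an algorithm whose runtime from a
random start is
\begin{equation}\label{eq:ours}
\Ot\left(k^{\omega-2}\left(nd+\min\left\{\sqrt{nd\,\kappa D}\,,\,
(nd)^{3/4}\sqrt\kappa\right\}\right)\log\frac1\epsilon\right).
\end{equation}
Up to logarithmic factors, this is never worse than \eqref{eq:shamir} or
\eqref{eq:lazy}. With fast matrix multiplication it is smaller than both by at
least $k^{3-\omega}$ on every input. It can also be polynomially smaller when
$k=1$, or with ordinary multiplication ($\omega=3$).
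\item In Section~\ref{sec:warm}, we find a warm start for all $k$ vectors
together, using only polylogarithmically many positive definite linear systems
with $k$ right-hand sides. This step needs no eigengap.
\item In Section~\ref{sec:convex}, we deduce that the convex rate
\eqref{eq:convex} is attained, up to logarithms and the factor $k^{\omega-2}$,
whenever $\min\{n,D\}=\Ot(d)$. This covers all inputs with $n\le d$, and all
spectra of bounded density below $s_k$.
\end{itemize}

\section{Preliminaries and Notation}\label{sec:prelim}

We assume $1\le k<d$ and $k\le n$. The eigenvectors of $A$ are
$\bv_1,\ldots,\bv_d$, and we set $s_j=0$ for $j>d$ and $\sigma=s_{k+1}$. We
write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the
Frobenius norm, and $\norm B_H^2=\Tr(B^\top HB)$ for $H\succeq0$.

We only need $\Tr(A)\le r$, rather than a bound on each column. Also, $\lambda$
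need not be the exact gap. For any $\lambda\in(0,r]$ and $h\ge1$, let
\[
\kappa=\frac{k(\sigma+\lambda)+\sum_{j>k}s_j}{\lambda},\qquad
D_h=k+\sum_{j>k}\frac{s_j}{\sigma+h\lambda-s_j},\qquad D=D_1.
\]
These agree with the earlier definitions when $\lambda=s_k-s_{k+1}$, and
\begin{equation}\label{eq:Dh}
k\le\kappa\le k+r/\lambda,\qquad k\le D_h\le\min\{D,\,k+\kappa/h\}.
\end{equation}
They are invariant under scaling, so the pseudocode, Section~\ref{sec:warm} and
the proofs take $r=1$.

For a $d\times k$ matrix $W$ with orthonormal columns, let $P_W=I-WW^\top$ and
$C_W=P_WAP_W$, and let $c_1\ge\ldots\ge c_d$ be the eigenvalues of $C_W$.
Cauchy interlacing gives $s_{k+j}\le c_j\le s_j$. We call $W$
\emph{$\eta$-accurate} if $c_j\le s_{k+j}+\eta$ for all $j$.

Runtime counts operations on real numbers, including roots and random draws.
An entry of $X$ can be looked up in logarithmic time. Fix any $\omega\in(2,3]$
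such that $k\times k$ matrices can be multiplied in time $\Ocal(k^\omega)$.
Inversion and Cholesky factorization then have the same cost \cite{bunch}. Let
$N\ge k\max\{n,d\}$ be such that $X$ and $X^\top$ can be multiplied by $k$
vectors in time $\Ocal(Nk^{\omega-2})$. We call this amount of work a
\emph{pass}. One can always take $N=nd$, by splitting $X$ into $k\times k$
blocks. For sparse $X$, one can take $\omega=3$ and
$N=\mathrm{nnz}(X)+k(n+d)$. Orthonormalizing a $d\times k$ matrix costs at most
a pass.

Let $\epsilon,\delta\in(0,\frac12)$ be the target error and failure
probability, and let $\Lambda=ndr\log(1/\epsilon)/(\lambda\delta)$. A quantity
is \emph{polynomial} if it is at most $\Lambda^{\Ocal(1)}$, and $\Ot$ hides
powers of $\log\Lambda$.

\section{A Sampled Solver and a Block Algorithm}\label{sec:alg}

The basic operation of our algorithm is to apply $(\mu I-C_W)^{-1}$ to $k$
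vectors, for a shift $\mu>\norm{C_W}$. We reduce this to systems $(I-S)Y=B$,
where $S$ is a symmetric matrix of order $m=n+d$, built from $P_WX$, with
$\norm S<1$. Algorithm~\ref{alg:epoch} estimates the solution $\sum_tS^tB$. It
represents each term by a short list of sampled rows, and obtains one list from
the previous one by reading $g$ random $q\times q$ submatrices of $S$, which we
call tiles.

\begin{algorithm}[H]
\caption{One epoch of the solver}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} Integers $q,g,T$; positive probabilities
$\pi_1,\ldots,\pi_m$. Let $\bff_i=\be_i/\sqrt{\pi_i}$
\STATE \textbf{Input:} Symmetric $S\in\reals^{m\times m}$; $B\in\reals^{m\times k}$
\STATE Draw $gq$ independent indices $i\sim\pi$, and let $\mathcal I_0$ be the
list of pairs $(i,\bff_i^\top B)$
\FOR{$t=1,\ldots,T$}
  \FOR{each of $g$ independent repetitions}
    \STATE Draw $q$ pairs $(i,\bc)$ from $\mathcal I_{t-1}$ uniformly with
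    replacement, and let $U=\frac1q\sum\bff_i\bc$
    \STATE Draw $q$ independent indices $j\sim\pi$, and append the pairs
    $(j,\bff_j^\top SU)$ to $\mathcal I_t$
  \ENDFOR
\ENDFOR
\STATE Return $\hat Y=B+S\sum_{t=0}^{T-1}U_t$, where
$U_t=\frac1{gq}\sum_{(i,\bc)\in\mathcal I_t}\bff_i\bc$
\end{algorithmic}
\end{algorithm}

After each epoch we compute the residual exactly and use it as the next
right-hand side. The key point is to measure the sampling noise in the norm of
$H=S^2(I-S^2)^{-1}$, and to let $\pi$ depend on the diagonal of $H$. The lists
then need length only about $k+\Tr(H)$, which is how $D$ enters the runtime.
When an epoch would cost more than a pass, we increase the shift by about
$h\lambda$, for a parameter $h\ge1$, and recover the original system by
$\Ot(\sqrt h)$ Chebyshev steps. The proof of Lemma~\ref{lem:solver} specifies
the complete solver.

Several ingredients here are known. Monte Carlo evaluation of a Neumann series
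is due to Ulam and von Neumann \cite{forsythe}, and restarting it on the
residual is due to Halton \cite{halton}. Randomly sparsified iterates are
studied in \cite{lim,weare}, and sampling along both dimensions of a matrix
appears in \cite{frieze,gupta,bakshi}. Acceleration through a larger shift
follows \cite{frostig,lin,garber}. The diagonal entries of $H$ are analogous to
leverage scores, and we estimate them by random projections \cite{spielman}
along a chain of shifts, as in \cite{kapralov}. Sums similar to $D$ are
familiar from the statistical analysis of PCA \cite{reiss}.

Algorithm~\ref{alg:main} uses the solver to update all $k$ columns together.
Its step is a damped approximation of the classical Newton-type correction for
an invariant subspace \cite{stewart}. The exact correction needs a different
shift for each column. We use logarithmically many shifts, shared by all
columns.

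\begin{algorithm}[H]
\caption{Block shift-and-invert}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} Rank $k$, gap bound $\lambda$, error $\epsilon$,
solver parameter $h$
\STATE Obtain $(W,u)$ from Algorithm~\ref{alg:warm}
\STATE $\theta=u+\lambda/2$, \quad $L=\lceil\log_2(4/\lambda)\rceil$, \quad
$a_l=2^{l-1}\lambda$
\FOR{$\lceil4L\log(1/\epsilon)\rceil$ iterations}
  \STATE $M=W^\top AW$, \quad $E=AW-WM$
  \STATE Using the solver, approximate
  $\Delta=\frac1L\sum_{l=0}^{L-1}a_l\big((\theta+a_l)I-C_W\big)^{-1}E\,\big(M-(\theta-a_l)I\big)^{-1}$
  \STATE Replace $W$ by an orthonormal basis for the columns of $W+P_W\Delta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $\Tr(A)\le r$ and $0<\lambda\le s_k-s_{k+1}$. There is an
algorithm which, given $X,k,r,\lambda,\epsilon,\delta$, with probability at
least $1-\delta$ returns $W$ with orthonormal columns and $\err(W)\le\epsilon$
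within $\Ot(\sqrt h\log(1/\epsilon))$ passes. Here $h\ge1$ is any number
satisfying
\begin{equation}\label{eq:h}
\kappa D_h\le2hN,
\end{equation}
and the algorithm need not know it. In particular, the runtime is
\[
\Ot\left(k^{\omega-2}\left(N+\sqrt{N\kappa\min\{D,\sqrt N\}}\right)\log\frac1\epsilon\right).
\]
\end{theorem}

The proof is in Subsection~\ref{sec:proofmain}. Taking $N=nd$, and using
$(nd)^{3/4}\sqrt\kappa\le nd+\kappa^2$ and $\kappa\le r/\lambda$, we obtain:

\begin{corollary}
Under the same assumptions, the runtime is bounded by \eqref{eq:ours}, and
hence by $\Ot\big(k^{\omega-2}(nd+r^2/\lambda^2)\log(1/\epsilon)\big)$.
\end{corollary}

Even this weaker form reduces the gap-dependent term of \eqref{eq:shamir} by a
factor of $dk^{6-\omega}$. To compare with \eqref{eq:lazy}, note that $\kappa$
is at most both $r/\lambda$ and $ds_k/\lambda$. Therefore
\[
(nd)^{3/4}\sqrt\kappa\le d\,n^{3/4}(rs_k)^{1/4}/\sqrt\lambda .
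\]
For $k=1$ and sparse $X$ without zero rows or columns, the same argument shows
that our bound is at most that of \cite{garber}, up to logarithmic factors.

The theorem has some limitations. Unlike VR-PCA, the algorithm needs random
access to entries of $X$ and stores $n\times k$ matrices. Its bound has extra
logarithmic factors, and we do not study rounding errors. It also does not
exploit numerical sparsity \cite{gupta} or a larger gap further down the
spectrum \cite{gonen}, and the bounds of those papers can be better when such
structure is present.

\section{Warm-Start via Rational Filters}\label{sec:warm}

Algorithm~\ref{alg:main} needs a good subspace and an estimate $u$ of $\sigma$.
For $k=1$, one can lower the shift gradually while keeping it above the whole
spectrum \cite{garber}. For $k>1$, the shift has to enter the spectrum, and
$\mu I-A$ becomes indefinite. However, if $W$ is $\eta$-accurate and
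$\mu\ge\sigma+2\eta$, then $\mu I-A$ differs from the positive definite matrix
$\mu I-C_W$ by a matrix of rank at most $2k$. We can therefore apply rational
functions of $A$ whose poles lie to the right of $\sigma+2\eta$, and this
suffices to halve $\eta$. The geometric placement of the poles in
Algorithm~\ref{alg:warm} is borrowed from Newman's approximation of $|x|$
\cite{newman}. See \cite{jin} for another use of rational approximation with
stochastic solvers.

\begin{algorithm}[H]
\caption{Warm start}\label{alg:warm}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $k,\lambda,h$; $p=\lceil c\log\Lambda\rceil$ for a
sufficiently large numerical constant $c$
\STATE Let $W$ be any $d\times k$ matrix with orthonormal columns, and $u=1$
\FOR{$\eta=1,\frac12,\frac14,\ldots$, as long as $\eta>\lambda/8$}
  \STATE Draw $\theta$ uniformly from $[u+\eta,u+2\eta]$, and standard Gaussian
  $G\in\reals^{d\times k}$, $\bw\in\reals^d$
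  \STATE Let $b_l=32\cdot2^l\eta$, and let $L'\ge0$ be minimal with $b_{L'}\ge4$
  \STATE Let $\phi(s)=\prod_{l=0}^{L'}\frac{b_l-(\theta-s)}{b_l+(\theta-s)}$
  \STATE Replace $W$ by an orthonormal basis for an approximation of $\phi(A)^pG$
  \STATE With $\mu=u+2\eta$, replace $u$ by an approximation of
  $\mu-\norm{(\mu I-C_W)^{-p}\bw}^{-1/p}+\eta/8$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:warm}
Let $\Tr(A)\le1$, let $\lambda\in(0,1]$ be arbitrary, and let
$1\le h\le2(k+1/\lambda)$ and $\zeta=10^{-6}\lambda^4/d$. With probability at
least $1-\delta$, Algorithm~\ref{alg:warm} returns $(W,u)$ such that
\begin{itemize}
\item $W$ is $\frac\lambda8$-accurate, and $\sigma\le u\le\sigma+\frac\lambda8$;
\item $\norm{W^\top\bv_j}^2\ge1-\zeta$ whenever $s_j\ge\sigma+\lambda$;
\item if $h$ satisfies \eqref{eq:h}, the cost is $\Ot(\sqrt h)$ passes.
\end{itemize}
\end{theorem}

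The proof is in Subsection~\ref{sec:proofwarm}. The first item implies
$\frac1n\norm{X-WW^\top X}^2\le s_{k+1}+\lambda/8$. Thus, the improved runtime
also applies to low-rank approximation in the spectral norm, with no eigengap
and with $\lambda$ as the additive tolerance.

\section{When the Convex Rate is Attained}\label{sec:convex}

We return to the question raised in \cite{shamir16}. The approach there was to
find a region where the Rayleigh quotient is strongly convex, but the
guaranteed time for reaching that region was quadratic in $1/\lambda$.
Substituting $N=nd$ and $\kappa\le r/\lambda$ in Theorem~\ref{thm:main} gives
an end-to-end bound.

\begin{corollary}\label{cor:convex}
If $n=\Ot(d)$ or $D=\Ot(d)$, then the runtime in Theorem~\ref{thm:main} is
\[
\Ot\left(k^{\omega-2}\,d\left(n+\sqrt{nr/\lambda}\right)\log\frac1\epsilon\right).
\]
\end{corollary}

To interpret the condition on $D$, let $\lambda$ be the exact gap. Suppose that
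for every $x\in(0,1]$, at most $Kxd$ eigenvalues lie in $[(1-x)s_k,s_k)$. Then
$s_k-s_{k+j}\ge js_k/(Kd)$ for $1\le j\le d-k$, so $D\le k+Kd(1+\log d)$, and
the corollary applies when $K=\Ot(1)$.

For example, take $k=1$, $n=d^2$, and evenly spaced eigenvalues
$s_j\propto d+1-j$. Then $\kappa=\Theta(d^2)$ and $D=\Ocal(d\log d)$. Our
runtime is $\Ot(d^3\log(1/\epsilon))$, nearly linear in the size of $X$. The
bound in \eqref{eq:lazy} is of order $d^{3.25}$, the Krylov bound is of order
$d^{3.5}$, and \eqref{eq:shamir} is of order $d^5$. When both $n$ and $D$ are
much larger than $d$, we do not claim the convex rate.

Finally, the first term of \eqref{eq:ours} reflects the cost of a matrix
product. Let $P\in\reals^{k\times n}$ and $Q\in\reals^{d\times n}$ have
Frobenius norm at most $1$, and for small $t>0$ let
\[
X=\begin{pmatrix}I_k&tP\\0&tQ\end{pmatrix}.
\]
Then $XX^\top$ equals $\mathrm{diag}(I_k,0)$ plus a positive semidefinite
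matrix of trace at most $2t^2$, so $\kappa,D=\Ocal(k)$. By the Davis--Kahan
theorem, the leading subspace is spanned by $\binom IF$ with
$\norm F_F=\Ocal(t^2)$. Its invariance means that
$F(I+t^2PP^\top+t^2PQ^\top F)=t^2QP^\top+t^2QQ^\top F$, so
$F=t^2QP^\top+\Ocal(t^4)$. Hence a solution with $\epsilon=t^8$ yields
$QP^\top$ up to $\Ocal(t^2)$, after $\Ocal(dk^{\omega-1})$ further operations.
We prove no lower bound for the second term of \eqref{eq:ours}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

After two auxiliary lemmas, we analyze one epoch (Part I), the solver
(Part II), and Algorithm~\ref{alg:main} (Part III). Only Part III uses
Theorem~\ref{thm:warm}, whose proof does not depend on it.

\subsubsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:acc}
Let $W\in\reals^{d\times k}$ have orthonormal columns, and let
$o_j=\norm{W^\top\bv_j}^2$.
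\begin{itemize}
\item[(a)] $W$ is $\err(W)$-accurate, and $W^\top AW\succeq(s_k-\err(W))I$.
\item[(b)] Let $x>0$. If $o_j\ge1-\zeta$ whenever $s_j\ge\sigma+x$, and
$o_j\le\zeta$ whenever $s_j\le\sigma-x$, then $W$ is $(2x+d\zeta)$-accurate.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m_1\ge\ldots\ge m_k$ be the eigenvalues of $W^\top AW$. Since
$\Tr(C_W)=\Tr(A)-\Tr(W^\top AW)$,
\begin{equation}\label{eq:trace}
\sum_{j=1}^d(c_j-s_{k+j})=\sum_{j\le k}(s_j-m_j)=\sum_{j\le k}s_j-\sum_{j=1}^ds_jo_j.
\end{equation}
By interlacing, all terms of the first two sums are non-negative. The
right-hand side is at most $\sum_{j\le k}(1-o_j)=\err(W)$, which proves (a).

For (b), form $\tilde A$ from $A$ by moving all eigenvalues in
$(\sigma-x,\sigma+x)$ to $\sigma$. This preserves their order, and
$\norm{A-\tilde A}\le x$. As $\sum_jo_j=k$, the right-hand side of
\eqref{eq:trace} for $\tilde A$ equals
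\[
\sum_{j\le k}(\tilde s_j-\sigma)(1-o_j)+\sum_{j>k}(\sigma-\tilde s_j)o_j\le d\zeta.
\]
Thus $\tilde c_j\le\tilde s_{k+j}+d\zeta$. By Weyl's inequality,
$c_j\le\tilde c_j+x\le s_{k+j}+2x+d\zeta$.
\end{proof}

Call a triple $(W,\mu,\eta)$ \emph{admissible} if $W$ is $\eta$-accurate,
$\lambda/8\le\eta\le16$, and $2\eta\le\mu-\sigma\le5\eta$. In that case
$\mu I-C_W\succeq\eta I$.

\begin{lemma}\label{lem:size}
If $(W,\mu,\eta)$ is admissible, $\tau\ge\max\{\eta,h\lambda\}$ and
$\nu=\mu+\tau$, then
\[
\frac{k\nu+\Tr(C_W)}{\tau}\le7\left(k+\frac\kappa h\right),
\qquad \sum_j\frac{c_j}{\nu-c_j}\le2D_h.
\]
Moreover, \eqref{eq:h} implies $(k+\kappa/h)D_h\le5N$.
\end{lemma}
\begin{proof}
We use $c_j\le s_{k+j}+\eta$ for $j\le k$, and $c_j\le s_j$ for $j>k$. These
give $\Tr(C_W)\le k\eta+2\sum_{j>k}s_j$. Since $\nu\le\sigma+6\tau$, we get
$k\nu+\Tr(C_W)\le2\kappa\lambda+7k\tau$, proving the first bound.

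In the second sum, the indices $j>k$ contribute at most $D_h$. For $j\le k$,
\[
\frac{c_j}{\nu-c_j}\le\frac{s_{k+j}+\eta}{\sigma+\eta+h\lambda-s_{k+j}}
\le1+\frac{s_{k+j}}{\sigma+h\lambda-s_{k+j}},
\]
so these indices also contribute at most $D_h$. Finally, \eqref{eq:Dh} gives
$kD_h\le k^2+k\kappa/h\le N+\kappa D_h/h$, from which the last claim follows.
\end{proof}

\subsubsection{Main Proof}

\subsubsection*{Part I: Analyzing a Single Epoch}

\begin{lemma}\label{lem:epoch}
Let $S$ be symmetric with $\norm S^2\le1-\gamma$, where $\gamma\in(0,1]$, and
let $H=S^2(I-S^2)^{-1}$. Suppose that $T\ge20/\gamma$, and that for all $i$,
\[
q\pi_i\ge2(S^2)_{ii},\qquad gq\pi_i\ge100H_{ii}.
\]
Then the output of Algorithm~\ref{alg:epoch} satisfies
$\E\norm{B-(I-S)\hat Y}_{I+H}^2\le\frac14\norm B_{I+H}^2$.
\end{lemma}
\begin{proof}
The random choices do not depend on $B$, and the algorithm acts on each column
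separately. It is therefore enough to treat one column $\bb$, for which we
write $\bu,\bu_t,\hat\by$ in place of $U,U_t,\hat Y$. We have
\[
SHS=H-S^2,\qquad S(I+H)S=H,\qquad\gamma H\preceq S^2,\qquad
\E_{i\sim\pi}[\bff_i\bff_i^\top]=I,
\]
and the assumptions give
\begin{equation}\label{eq:atoms}
\norm{S\bff_i}^2\le\frac q2,\qquad
\norm{S\bff_i}_H^2\le\norm{\bff_i}_H^2\le\frac{gq}{100}.
\end{equation}
Let $\bn_0=\bu_0-\bb$ and $\bn_{t+1}=\bu_{t+1}-S\bu_t$, and define
\[
w_t=\E\Big[\frac1{gq}\sum_{(i,c)\in\mathcal I_t}c^2\Big],\qquad
Q_t=\E\norm{S\bu_t}^2,\qquad \Xi_t=\E\norm{\bn_t}_H^2.
\]
The vector $\bu_0$ averages $gq$ independent copies of $\bff_i\bff_i^\top\bb$.
Hence $\E\bn_0=0$, $w_0=\norm\bb^2$ and $\Xi_0\le\norm\bb^2/100$.

Consider one repetition in the construction of $\mathcal I_{t+1}$. Given the
lists so far, $\bu$ averages $q$ independent vectors $c\bff_i$ with mean
$\bu_t$. Bounding variances by second moments and using \eqref{eq:atoms},
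\[
\E\norm{S\bu}^2\le Q_t+\frac{w_t}2,\qquad
\E\norm{S\bu-S\bu_t}_H^2\le\frac{g}{100}w_t.
\]
Given $\bu$ as well, each new coefficient $\bff_j^\top S\bu$ has second moment
$\norm{S\bu}^2$, so $w_{t+1}=\E\norm{S\bu}^2$. The vector
$\bz=\frac1q\sum_j\bff_j\bff_j^\top S\bu$ has conditional mean $S\bu$, and
$\E\norm{\bz-S\bu}_H^2\le\frac g{100}w_{t+1}$ by \eqref{eq:atoms}. Now
$\bu_{t+1}$ averages $g$ conditionally independent copies of $\bz$. It follows
that the $\bn_t$ are martingale differences, and that
\begin{equation}\label{eq:rec}
w_{t+1}\le Q_t+\frac{w_t}2,\qquad
\Xi_{t+1}\le\frac{w_t+w_{t+1}}{100}\le\frac3{200}(Q_t+w_t).
\end{equation}

Define the potential $\Phi_t=\E\norm{\bu_t}_H^2+w_t/2$, and note that
$\Phi_0\le\norm\bb_{I+H}^2$. Since
$\E\norm{\bu_{t+1}}_H^2=\E\norm{\bu_t}_H^2-Q_t+\Xi_{t+1}$, \eqref{eq:rec} gives
\[
\Phi_{t+1}\le\Phi_t-\frac{Q_t}2-\frac{w_t}4+\Xi_{t+1}
\le\Phi_t-\frac{Q_t+w_t}5\le\left(1-\frac\gamma5\right)\Phi_t.
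\]
Therefore $\Phi_T\le e^{-4}\Phi_0$ and $\sum_{t<T}(Q_t+w_t)\le5\Phi_0$. The
latter implies $\sum_{t=1}^T\Xi_t\le\frac3{40}\Phi_0$.

Finally, $\sum_{t<T}(I-S)\bu_t$ telescopes to $\bb-\bu_T+\sum_{t=0}^T\bn_t$, so
the residual is
\[
\bb-(I-S)\hat\by=S\Big(\bu_T-\sum_{t=0}^T\bn_t\Big).
\]
Its expected squared $(I+H)$-norm is
\[
\E\Big\|\bu_T-\sum_{t=0}^T\bn_t\Big\|_H^2\le2\Phi_T+2\sum_{t=0}^T\Xi_t
\le2\left(e^{-4}+\frac1{100}+\frac3{40}\right)\norm\bb_{I+H}^2
\le\frac14\norm\bb_{I+H}^2.\qedhere
\]
\end{proof}

\subsubsection*{Part II: Solving a Shifted System}

\begin{lemma}\label{lem:solver}
Given an admissible $(W,\mu,\eta)$, a parameter $1\le h\le2(k+1/\lambda)$, a
matrix $B\in\reals^{d\times k}$ and $\xi,\beta\in(0,\frac12)$, one can compute
$(\mu I-C_W)^{-1}B$ up to Frobenius error $\xi\norm B_F$, with probability at
least $1-\beta$. If $h$ satisfies \eqref{eq:h}, then on the same event the cost
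is $\Ot(\sqrt h)\log^{\Ocal(1)}(1/(\xi\beta))$ passes.
\end{lemma}
\begin{proof}
In this proof, polynomial quantities and $\Ot$ may also involve $1/(\xi\beta)$.
Each of the polynomially many randomized steps below is given a sufficiently
small inverse polynomial failure probability, and we take a union bound. We use
\eqref{eq:h} only to bound the cost. Write $C=C_W$ and
$\tau=\max\{\eta,h\lambda\}$, and define
\[
Z=\frac1{\sqrt n}\begin{pmatrix}0&P_WX\\X^\top P_W&0\end{pmatrix},\quad
\tau_l=2^l\tau,\quad\nu_l=\mu+\tau_l,\quad
R_l=(\nu_lI-Z^2)^{-1},\quad H_l=Z^2R_l.
\]
Here $l=0,\ldots,l_*$, where $l_*=\Ot(1)$ is the first index with
$\tau_{l_*}\ge\mu$. The matrix $Z^2$ is block diagonal, its first block is $C$,
and its two blocks have the same non-zero eigenvalues. Thus $Z^2\preceq\mu I$,
and $\Tr(H_l)\le4D_h$ by Lemma~\ref{lem:size}.

We use the Johnson--Lindenstrauss lemma in the following form. If $F$ is a
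fixed $m\times m$ matrix, and $\Gamma$ is a suitably scaled Gaussian matrix
with $\Ocal(\log(m/\beta'))$ columns, then with probability $1-\beta'$ each row
norm of $F\Gamma$ is between $0.9$ and $1.1$ times the corresponding row norm
of $F$. Doubling the squared row norms of $Z\Gamma$ thus gives numbers $z_i$
with $(Z^2)_{ii}\le z_i\le3(Z^2)_{ii}$. If they all vanish, then $C=0$ and we
return $B/\mu$. We call $\ell_1,\ldots,\ell_m$ \emph{scores for level $l$} if
$(H_l)_{ii}\le\ell_i\le6(H_l)_{ii}$ for all $i$.

\emph{Step 1: Given scores for level $l$, we can apply $R_l$ to $k$ vectors,
with any inverse polynomial relative error, in $\Ot(1)$ passes.} Let
$S=Z/\sqrt{\nu_l}$ and $\gamma=\tau_l/\nu_l$. Then $\norm S^2\le1-\gamma$,
$S^2(I-S^2)^{-1}=H_l$, and
\[
R_l=\frac1{2\nu_l}\left((I-S)^{-1}+(I+S)^{-1}\right).
\]
Lemma~\ref{lem:epoch} applies to both $S$ and $-S$ with
$T=\lceil20/\gamma\rceil$ and
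\[
\pi_i=\frac13\left(\frac1m+\frac{z_i}{\sum_jz_j}+\frac{\ell_i}{\sum_j\ell_j}\right),\qquad
q=k+\left\lceil\frac{6\sum_jz_j}{\nu_l}\right\rceil,\qquad
g=\left\lceil\frac{300\sum_j\ell_j}q\right\rceil.
\]
Run $s$ epochs, each on the current residual, and add their outputs. Since
$I\preceq I+H_l\preceq I/\gamma$, the expected squared Frobenius norm of the
residual is at most $4^{-s}/\gamma$ times its initial value. Also,
$\norm{(I\pm S)^{-1}}\le2/\gamma$, which is polynomial. By Markov's inequality,
$s=\Ot(1)$ suffices.

To bound the cost, precompute $W^\top X$. As $P_WX=X-W(W^\top X)$, a tile of
$S$ is formed by at most $q^2$ lookups and $\Ocal(1)$ products of dimensions at
most $q\times k$ by $k\times q$. It is then multiplied by a $q\times k$ matrix.
Since $q\ge k$, this takes time $\Ot(q^2k^{\omega-2})$. Apart from $\Ocal(1)$
passes, an epoch therefore costs $\Ot(gq\cdot qT\cdot k^{\omega-2})$. Using
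$\Tr(Z^2)/\nu_l\le\Tr(H_l)$ and Lemma~\ref{lem:size},
\[
gq=\Ocal(k+\Tr(H_l))=\Ocal(D_h),\qquad
qT=\Ocal\left(\frac{k\nu_l+\Tr(C)}{\tau_l}\right)=\Ocal\left(k+\frac\kappa h\right).
\]
By the last part of that lemma, the product of these is $\Ocal(N)$.

\emph{Step 2: Scores for all levels can be computed in $\Ot(1)$ passes.} Since
$H_{l_*}\preceq Z^2/\tau_{l_*}\preceq2H_{l_*}$, the numbers $z_i/\tau_{l_*}$
are scores for level $l_*$. Suppose we have scores for level $l+1$. The
matrices $Z,R_l,R_{l+1}$ commute, $R_l-R_{l+1}=\tau_lR_lR_{l+1}$, and
$R_{l+1}\preceq R_l\preceq2R_{l+1}$. With $\rho_i=\norm{R_{l+1}Z\be_i}$, this
gives
\begin{equation}\label{eq:chain}
\tau_l\rho_i^2\le(H_l-H_{l+1})_{ii}\le2\tau_l\rho_i^2.
\end{equation}
Draw a fresh $\Gamma$, compute $R_{l+1}\Gamma$ up to Frobenius error
$0.1/\nu_{l+1}$ using Step 1, and multiply by $Z$. Let $\hat\rho_i$ be the norm
of row $i$ of the result. The solver error changes this row by at most
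$0.1\norm{Z\be_i}/\nu_{l+1}\le0.1\rho_i$. Hence
$0.8\rho_i\le\hat\rho_i\le1.2\rho_i$, and so
$2\rho_i^2\le4\hat\rho_i^2\le6\rho_i^2$. By \eqref{eq:chain}, adding
$4\tau_l\hat\rho_i^2$ to the scores for level $l+1$ yields scores for level $l$.

\emph{Step 3: Returning from $\nu_0$ to $\mu$.} Let
$\alpha=\eta/\tau\in[\frac1{8h},1]$ and $J=(\tau+\eta)(\nu_0I-C)^{-1}$. Then
$0\preceq J\preceq I$, and we can apply $J$ through the first block of $R_0$.
Let $t\in(0,1)$ solve $1+t^2=2t(1+\alpha)$. Then $t>\frac14$, so
$1-t=\sqrt{2t\alpha}\ge\sqrt{\alpha/2}$. The Chebyshev polynomials of the
second kind satisfy $\sum_{j\ge0}t^j\mathcal U_j(x)=(1-2tx+t^2)^{-1}$ and
$|\mathcal U_j(x)|\le j+1$ on $[-1,1]$. Since
$(1+t^2)I-2tJ=\frac{2t}\tau(\mu I-C)J$, we get
\[
(\mu I-C)^{-1}B=\frac{2t}\tau\sum_{j\ge0}t^jY_j,\qquad Y_j=\mathcal U_j(J)JB.
\]
Keeping $K=\Ot(\sqrt h)$ terms incurs error at most $\frac\xi2\norm B_F$.

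We compute these terms from $Y_{-1}=0$, $Y_0=JB$ and $Y_{j+1}=2JY_j-Y_{j-1}$.
An error introduced at step $i$ reaches step $j$ multiplied by
$\mathcal U_{j-i}(J)$, which has norm at most $K$. Suppose each product with
$J$ has error at most $\xi'\le1/(4K^3)$ times the norm of its input. By
induction, each computed term has norm at most $2K\norm B_F$, and is within
$4K^3\xi'\norm B_F$ of $Y_j$. An inverse polynomial $\xi'$ therefore suffices,
and the total cost is $\Ot(K)$ passes.
\end{proof}

\subsubsection*{Part III: Analyzing the Outer Iterations}

\begin{lemma}\label{lem:local}
Suppose that $\lambda\le s_k-\sigma$, $\sigma\le u\le\sigma+\lambda/8$, and
$\sqrt{\err(W)}\le\lambda/(128L)$. Then the triples $(W,\theta+a_l,a_l/2)$ in
Algorithm~\ref{alg:main} are admissible. If the systems are solved with
$\xi=1/(64L)$, the next iterate $W'$ satisfies
$\sqrt{\err(W')}\le(1-\frac1{8L})\sqrt{\err(W)}$.
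\end{lemma}
\begin{proof}
By Lemma~\ref{lem:acc}(a), $W$ is $\frac\lambda8$-accurate and
$M\succeq(\sigma+\frac78\lambda)I$. Admissibility follows, since
$\theta-\sigma\in[\frac\lambda2,\frac{5\lambda}8]$ and
$a_l\in[\frac\lambda2,2]$.

Let $\Delta_*$ be the matrix with $W^\top\Delta_*=0$ such that $W+\Delta_*$ has
the same column space as $V_k$. Its singular values are the tangents of the
principal angles between $W$ and $V_k$, while $\err(W)$ is the sum of their
squared sines. Hence
\begin{equation}\label{eq:z}
z:=\norm{\Delta_*}_F\le\sqrt{\frac{\err(W)}{1-\err(W)}}
\le\left(1+\frac1{16L}\right)\sqrt{\err(W)}\le\frac\lambda{64L}.
\end{equation}
By invariance, $A(W+\Delta_*)=(W+\Delta_*)M'$ for some $M'$. Multiplying by
$W^\top$ gives $M'=M+E^\top\Delta_*$. Multiplying by $P_W$ then gives
\begin{equation}\label{eq:riccati}
E=\mathcal L(\Delta_*)+\Delta_*E^\top\Delta_*,\qquad\text{where }
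\mathcal L(Y)=YM-C_WY.
\end{equation}

Let $\mathcal P$ be the linear map $E\mapsto\Delta$ of the algorithm, with
exact inverses. Both $\mathcal L$ and $\mathcal P$ are diagonal in the
orthonormal basis of $\reals^{d\times k}$ consisting of outer products of
eigenvectors of $C_W$ and $M$. Write the corresponding eigenvalues of $C_W$ and
$M$ as $\theta-x$ and $\theta+y$, so that $x,y\ge\lambda/4$ and $x+y\le1$. The
eigenvalue of $\mathcal L$ is $x+y$, and that of $\mathcal{PL}$ is
\[
\frac1L\sum_{l=0}^{L-1}\frac{a_l(x+y)}{(x+a_l)(y+a_l)}.
\]
Each summand lies in $[0,1]$. Since $a_0=\lambda/2$ and $a_{L-1}\ge1$, some
$a_l$ lies in $[x,2x]$, and its summand is at least $\frac14$. So the
eigenvalues of $\mathcal{PL}$ lie in $[\frac1{4L},1]$, and $\mathcal P$ has
norm at most $2/\lambda$.

As $\norm E\le1$, \eqref{eq:riccati} implies $\norm E_F\le z+z^2\le2z$. Also,
$\norm{a_l(M-(\theta-a_l)I)^{-1}}\le1$. The computed $\Delta$ is therefore
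within $2\xi z$ of $\mathcal P(E)$, and
\[
\norm{\Delta-\Delta_*}_F\le\left(1-\frac1{4L}\right)z+\frac{2z^2}\lambda+2\xi z
\le\left(1-\frac3{16L}\right)z.
\]
All singular values of $W+P_W\Delta$ are at least $1$, and $I-V_kV_k^\top$
annihilates $W+\Delta_*$. Thus
\[
\sqrt{\err(W')}=\norm{(I-V_kV_k^\top)W'}_F\le\norm{P_W\Delta-\Delta_*}_F
\le\norm{\Delta-\Delta_*}_F.
\]
Combining this with \eqref{eq:z} proves the lemma.
\end{proof}

We now complete the proof of the theorem. Under the gap assumption,
Theorem~\ref{thm:warm} gives $\err(W)\le k\zeta\le10^{-6}\lambda^4$. This is at
most $(\lambda/(128L))^2$, because $L\le3/\lambda$. By Lemma~\ref{lem:local},
each iteration multiplies $\err(W)$ by at most $e^{-1/(4L)}$, so
Algorithm~\ref{alg:main} ends with $\err(W)\le\epsilon$. Its loop makes
$\Ot(\log(1/\epsilon))$ calls to Lemma~\ref{lem:solver}, each with inverse
polynomial $\beta$. Outside an event of any prescribed inverse polynomial
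probability, it is thus correct for any given $h\in[1,2(k+1/\lambda)]$, and
costs $\Ot(\sqrt h\log(1/\epsilon))$ passes if \eqref{eq:h} holds.

To avoid knowing $h$, run one copy for each power of two in this range,
interleave their operations, and return the first output. There are $\Ot(1)$
copies, so we can ensure that all succeed with probability $1-\delta$.
Condition (\ref{eq:h}) is preserved when $h$ increases, and by \eqref{eq:Dh} it
holds at $h=\kappa\le k+1/\lambda$. Hence, for any $h$ satisfying it, some copy
satisfies it with a parameter at most $2h$. This proves the bound on the number
of passes.

For the last statement, take $h=1+\kappa\min\{D,\sqrt N\}/N$. If $D\le\sqrt N$,
then $\kappa D_h\le\kappa D\le hN$. Otherwise $h\ge\kappa/\sqrt N$, so
$D_h\le k+\sqrt N\le2\sqrt N$ and $\kappa D_h\le2hN$. In both cases
\eqref{eq:h} holds, and $\sqrt h\,Nk^{\omega-2}$ has the stated order. \qed

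\subsection{Proof of Theorem~\ref{thm:warm}}\label{sec:proofwarm}

We show by induction that at the start of round $\eta$, the matrix $W$ is
$\eta$-accurate and $u\in[\sigma,\sigma+\eta]$. This is immediate for $\eta=1$.
Fix a round and let $x=\eta/16$. Let $\beta$ be a sufficiently small inverse
polynomial, so that a union bound over all rounds and solver calls gives
failure probability at most $\delta$.

\begin{lemma}\label{lem:filter}
We have $\phi(\sigma)\ge\frac12$. For $s\ge0$ which is not a pole, the ratio
$|\phi(s)|/\phi(\sigma)$ is at least $1$ if $s\ge\sigma$, and at least
$e^{1/256}$ if $s\ge\sigma+x$. It is at most $1$ if $s\le\sigma$, and at most
$e^{-1/256}$ if $s\le\sigma-x$.
\end{lemma}
\begin{proof}
Let $\psi(y)=|\phi(\theta-y)|=\prod_l|b_l-y|/|b_l+y|$. The point $\sigma$
corresponds to $y=\theta-\sigma\in[\eta,3\eta]$, and $s\ge0$ corresponds to
$y\le\theta\le4\le b_{L'}$. The lemma follows from these observations:
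\begin{itemize}
\item For $y\le0$, we have $\psi(y)\ge1=\psi(0)$.
\item On $[0,b_0)$, we have
$(\log\psi)'(y)=-\sum_l\frac{2b_l}{b_l^2-y^2}\le-\frac1{16\eta}$. So $\psi$
decreases by a factor of at least $e^{1/256}$ over any subinterval of length $x$.
\item $\psi(4\eta)\ge1-\sum_l8\eta/b_l\ge\frac12$.
\item For $y\in[b_0,b_{L'}]$, some $l$ has $b_l\le y\le2b_l$. That factor is at
most $\frac13$ and the others are at most $1$, so
$\psi(y)\le\frac13<\frac12e^{-1/256}$.\qedhere
\end{itemize}
\end{proof}

\emph{The filtered subspace.} Work in the eigenbasis of $A$, and split $G$ into
its first $k$ rows $G_1$ and the remaining rows $G_2$. The norm of a row of
$G_1^{-1}$ is the reciprocal of the distance from one column of $G_1$ to the
span of the others, and that distance is distributed as the absolute value of a
standard Gaussian. Hence, with probability $1-\beta$, both $\norm{G_1^{-1}}_F$
and $\norm G_F$ are polynomial.

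The matrix $\Omega=\phi(A)^pG$ has the same column space as $\binom IF$, where
\[
F_{ij}=\left(\frac{\phi(s_i)}{\phi(s_j)}\right)^p(G_2G_1^{-1})_{ij},\qquad j\le k<i.
\]
If $s_j\ge\sigma+x$, then $j\le k$, and the distance from $\bv_j$ to this space
is at most the norm of column $j$ of $F$. If $s_i\le\sigma-x$, then $i>k$, and
the projection of $\bv_i$ on this space has norm at most that of row $i$ of
$F$. By Lemma~\ref{lem:filter}, each of these norms is at most
$e^{-p/256}\norm{G_2G_1^{-1}}_F$. This is at most $\sqrt{\zeta/2}$ when the
constant in $p$ is large enough.

The least singular value of $\Omega$ is at least $2^{-p}/\norm{G_1^{-1}}$.
Suppose we compute $\Omega$ up to $\zeta/2$ times this quantity. The rank is
then preserved, and the orthogonal projector on the column space changes by at
most $\zeta/2$ in spectral norm. So the new matrix $W'$ satisfies the
hypotheses of Lemma~\ref{lem:acc}(b). Since $2x+d\zeta\le\eta/4$, it is
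$\frac\eta4$-accurate.

\emph{Applying the filter.} The matrix $\phi(A)^p$ is a product of
$p(L'+1)=\Ot(1)$ factors $2b_l(\mu_lI-A)^{-1}-I$, where $\mu_l=\theta+b_l$.
Since $\theta$ is uniform on an interval of length $\eta$, with probability
$1-\beta$ every $\mu_l$ is at distance at least $\beta\eta/(2d(L'+1))$ from the
spectrum of $A$. Then all the matrices $(\mu_lI-A)^{-1}$ have polynomial norm.

The triple $(W,\mu_l,b_l/2)$ is admissible, because $\eta\le b_l/2\le16$ and
$\mu_l-\sigma\in[b_l,2b_l]$. So Lemma~\ref{lem:solver} applies to
$R=(\mu_lI-C_W)^{-1}$. We have $A=C_W+B_1B_2^\top$ for the $d\times2k$ matrices
$B_1=(W,\,P_WAW)$ and $B_2=(AW,\,W)$. The Woodbury identity gives
\[
(\mu_lI-A)^{-1}=R+RB_1K^{-1}B_2^\top R,\qquad K=I-B_2^\top RB_1,
\]
and $K^{-1}=I+B_2^\top(\mu_lI-A)^{-1}B_1$. To apply a factor, we apply $R$ to
the input and to $B_1$, form and invert the $2k\times2k$ matrix $K$, and
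multiply. This takes three solver calls and $\Ocal(1)$ passes.

All matrices in these formulas, including $K^{-1}$, have polynomial norm.
Hence, for $\xi$ below a suitable inverse polynomial, solver accuracy $\xi$
yields error at most $\xi\Lambda^{\Ocal(1)}$ times the norm of the input to the
factor. The error in the whole product is then at most
$\xi\Lambda^{\Ocal(p(L'+1))}$. The accuracy required for $\Omega$ is thus
reached with $\log(1/\xi)=\Ot(1)$.

\emph{Updating $u$.} We have $c_1:=\norm{C_{W'}}\in[\sigma,\sigma+\eta/4]$.
With $\mu=u+2\eta$, the triple $(W',\mu,\eta)$ is admissible, and
$\eta\le\mu-c_1\le3\eta$. Let $w_1$ be the coordinate of $\bw$ along a leading
eigenvector of $C_{W'}$. Then
\[
|w_1|\le(\mu-c_1)^p\,\norm{(\mu I-C_{W'})^{-p}\bw}\le\norm\bw,
\]
and with probability $1-\beta$, both $1/|w_1|$ and $\norm\bw$ are polynomial.
As above, $p$ solver calls with $\log(1/\xi)=\Ot(1)$ give the norm in the
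middle to within a factor of $2$. When the constant in $p$ is large enough, its
power $-1/p$ is $(1\pm\frac1{24})(\mu-c_1)$, which is within $\eta/8$ of
$\mu-c_1$. The new value of $u$ therefore lies in
$[c_1,c_1+\eta/4]\subseteq[\sigma,\sigma+\eta/2]$. This completes the
induction.

The last round has $\eta\le\lambda/4$, which gives the first item of the
theorem. In that round $x\le\lambda$, so the hypotheses of
Lemma~\ref{lem:acc}(b), verified above, give the second item. There are
$\Ot(1)$ rounds, each with $\Ot(1)$ solver calls and $\Ot(1)$ further passes,
so the third item follows from Lemma~\ref{lem:solver}. \qed

\begin{thebibliography}{99}
\small
\bibitem{lazy} Z.~Allen-Zhu and Y.~Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. In \emph{NIPS}, 2016. arXiv:1607.03463.
\bibitem{bakshi} A.~Bakshi and E.~Tang. An improved classical singular value transformation for quantum machine learning. In \emph{SODA}, 2024.
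\bibitem{bunch} J.~Bunch and J.~Hopcroft. Triangular factorization and inversion by fast matrix multiplication. \emph{Math.\ Comp.}, 28, 1974.
\bibitem{forsythe} G.~Forsythe and R.~Leibler. Matrix inversion by a Monte Carlo method. \emph{Math.\ Tables Aids Comput.}, 4, 1950.
\bibitem{frieze} A.~Frieze, R.~Kannan, and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J.~ACM}, 51, 2004.
\bibitem{frostig} R.~Frostig, R.~Ge, S.~Kakade, and A.~Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. In \emph{ICML}, 2015.
\bibitem{garber} D.~Garber, E.~Hazan, C.~Jin, S.~Kakade, C.~Musco, P.~Netrapalli, and A.~Sidford. Faster eigenvector computation via shift-and-invert preconditioning. In \emph{ICML}, 2016. arXiv:1605.08754.
\bibitem{gonen} A.~Gonen and S.~Shalev-Shwartz. Faster low-rank approximation using adaptive gap-based preconditioning. arXiv:1607.02925, 2016.
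\bibitem{gupta} N.~Gupta and A.~Sidford. Exploiting numerical sparsity for efficient learning: Faster eigenvector computation and regression. In \emph{NeurIPS}, 2018. arXiv:1811.10866.
\bibitem{halton} J.~Halton. Sequential Monte Carlo. \emph{Proc.\ Cambridge Philos.\ Soc.}, 58, 1962.
\bibitem{jin} Y.~Jin and A.~Sidford. Principal component projection and regression in nearly linear time through asymmetric SVRG. In \emph{NeurIPS}, 2019. arXiv:1910.06517.
\bibitem{kapralov} M.~Kapralov, Y.~T.~Lee, C.~Musco, C.~Musco, and A.~Sidford. Single pass spectral sparsification in dynamic streams. In \emph{FOCS}, 2014.
\bibitem{lim} L.-H.~Lim and J.~Weare. Fast randomized iteration: Diffusion Monte Carlo through the lens of numerical linear algebra. \emph{SIAM Review}, 59, 2017.
\bibitem{lin} H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. In \emph{NIPS}, 2015.
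\bibitem{musco} C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{NIPS}, 2015. arXiv:1504.05477.
\bibitem{newman} D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Math.\ J.}, 11, 1964.
\bibitem{reiss} M.~Rei\ss{} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann.\ Statist.}, 48, 2020.
\bibitem{shamir16} O.~Shamir. Fast stochastic algorithms for SVD and PCA: Convergence properties and convexity. In \emph{ICML}, 2016. arXiv:1507.08788.
\bibitem{spielman} D.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J.\ Comput.}, 40, 2011.
\bibitem{stewart} G.~W.~Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Review}, 15, 1973.
\bibitem{weare} J.~Weare and R.~J.~Webber. Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver. arXiv:2309.17270, 2023.
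\end{thebibliography}

\end{document}
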